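# The Price of Rescaling Coupling Weights in Structure-Based Self-Triggered Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the self-triggered algorithm of Liu, Lu, Jiao and Chen, each agent may rescale its coupling weights at every update without destroying consensus. We determine how much time this freedom can cost. Let the scaling factors lie in $[1,1+\eta]$ with $0<\eta\le 1/2$, let the weighted in-degrees lie in $[1/2,1]$, and let the update intervals keep a fixed margin $\delta\le1/4$ inside their permitted range. If the unscaled algorithm halves the disagreement in time $\tau\ge1$, the scaled algorithm with the same update times needs at most $C\tau\exp(C\eta^2\tau)$. On some directed networks it needs at least $c\tau\exp(c\eta^2\tau)$. For fixed $\eta$, the time on a directed ring of $n$ agents can rise from $O(n^2)$ to $e^{\Omega(n)}$. On the binary de Bruijn network, where synchronous unscaled updates take time $O(\log n)$, the worst case is $n^{\Theta(1/\log^* n)}$. On connected undirected networks with normalized weights, the time never exceeds a constant multiple of the mixing time.

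## I. Introduction

Event-triggered and self-triggered control let a group of agents agree on a value while communicating only at isolated instants; see [2] for a survey. Liu, Lu, Jiao and Chen [1] proposed a rule in which these instants depend on the coupling weights alone. In its adjustable form the algorithm is

$$\dot x_i(t)=-\epsilon_i^k\sum_{j=1}^n l_{ij}\,\hat x_j(t),\qquad t\in[t_i^k,t_i^{k+1}).\tag{1}$$

Here $L=[l_{ij}]$ is a fixed Laplacian, $\hat x_j(t)$ is the state of agent $j$ at its latest update, and $\epsilon_i^k$ is a factor chosen by agent $i$. By [1, Theorem 4], consensus is reached if the graph has a spanning tree, the factors stay between two positive constants, and the update intervals obey condition (2) below. No rate is given there. Since the factors change neither the neighbours of an agent nor their relative weights, one might hope that they change the convergence time only by a bounded factor.

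Exponentially slow consensus is known for switching graphs [3], [4], [5]. The stability of mixing under time-dependent perturbations was studied by Saloff-Coste and Zúñiga [6], and bounded changes of individual edge weights are known to cause instability [7], [8]. Closest to (1) are results on changing the holding probabilities of a Markov chain. When the change is constant in time, Peres and Sousi [9, Corollary 9.5] proved that the mixing time of a reversible chain keeps its order. Boczkowski, Peres and Sousi [10] found a directed example where the order moves between $n^{3/2}$ and $n^2$.

These works leave two gaps. First, the exponential examples change whom an agent listens to, or in what proportions, which (1) forbids. Second, they give no sharp bound in terms of the size of the perturbation and the speed of the unperturbed network.

We address both. Let $\epsilon_i^k\in[1,1+\eta]$ with $\eta\le1/2$, so that coupling is only ever strengthened. Let $l_{ii}\in[1/2,1]$, and fix the margin $\delta\le1/4$ in (2). Write $T$ for the time needed to halve the disagreement, and $\tau$ for that time without scaling.

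1. For $\tau\ge1$ we always have $T\le C\tau e^{C\eta^2\tau}$, and some networks attain $T\ge c\tau e^{c\eta^2\tau}$ (Theorems 1 and 3). So the scaling range that is harmless on every network has order exactly $\tau^{-1/2}$.
2. De Bruijn networks are a standard optimal topology for consensus at bounded degree [11]. For the binary one and fixed $\eta$, the worst value of $T$ is $n^{\Theta(1/\log^*n)}$ (Theorems 2 and 4). This exceeds every power of $\log n$ and is below every power of $n$.
3. On connected undirected networks with normalized weights, $T$ is at most a constant times the mixing time (Theorem 5). This extends the upper bound of [9] to time-dependent factors and asynchronous updates.

The lower bounds use common update times, while the upper bounds hold for all asynchronous schedules. Moving patterns of weights, which drive our lower bounds, also appear in [4], [5], [7]. The iterated logarithm comes from two known tools: the symmetry breaking of Cole and Vishkin [12], and a Ramsey bound of Alon and Feldheim [13] that is closely related to Linial's lower bound [14].

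Section II fixes the model. Section III treats the centralized and distributed approaches, Section IV gives a numerical example, and Section V concludes. The two combinatorial tools are in the Appendix.

## II. Preliminaries

Let $P=[p_{ij}]$ be a stochastic matrix with all $p_{ii}<1$. Put $L=I-P$ and $H=1/\min_i l_{ii}$. Every Laplacian with positive diagonal has this form after a change of time unit. We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most $1$. Distances between probability vectors are in total variation.

A *schedule* consists of update times $0=t_i^0<t_i^1<\cdots$ and factors $\epsilon_i^k$. Put $\Delta t_i^k=t_i^{k+1}-t_i^k$. Given $\eta>0$ and $\delta\in(0,1/2)$, the schedule is *admissible* if

$$1\le\epsilon_i^k\le1+\eta,\qquad \delta\le q_i^k:=\epsilon_i^k\,l_{ii}\,\Delta t_i^k\le1-\delta.\tag{2}$$

This is the condition of [1, Theorem 4], with the lower bound on the factors absorbed into $L$. It implies $h\le\Delta t_i^k\le H$, where $h=\delta/(1+\eta)$. We extend each schedule to negative $k$ by repeating each agent's first interval and factor.

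A *sample* is a pair $a=(i,k)$, with time $t(a)=t_i^k$ and value $y(a)=x_i(t_i^k)$. Integrating (1) gives

$$y(i,k+1)=(1-q_i^k)\,y(i,k)+q_i^k\sum_{j\ne i}\frac{p_{ij}}{l_{ii}}\,\frac1{\Delta t_i^k}\int_{t_i^k}^{t_i^{k+1}}\hat x_j(u)\,du.\tag{3}$$

A *solution started at $s\ge0$* is an assignment of values in $[0,1]$ to all samples that satisfies (3) at every sample of time greater than $s$.

**Definition 1.** The *consensus time* $T$ of a schedule is the infimum of the numbers $W$ such that, for every $s\ge0$ and every solution started at $s$,
$$|y(a)-y(b)|\le1/2\quad\text{whenever } t(a),t(b)\ge s+W.$$
The *nominal time* $\tau$ is the consensus time for the same update times with all factors equal to $1$.

Let $\tau_0$ be the nominal time for $t_i^k=k/2$, and let $Q=(I+P)/2$. Then $2\tau_0+1$ is the least $K$ for which any two rows of $Q^K$ are within distance $1/2$. It is thus a mixing time of the lazy walk on the network.

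Equation (3) defines a *backward walk* on samples. From $(i,k+1)$ it *waits* with probability $1-q_i^k$, moving to $(i,k)$. Otherwise it *jumps*: it picks $j\ne i$ with probability $p_{ij}/l_{ii}$, picks $u$ uniformly in $[t_i^k,t_i^{k+1})$, and moves to the last sample of $j$ with time at most $u$.

Each step lowers the time by a positive amount less than $2H$. For a solution started at $s$, the values along the walk form a martingale until the time drops to $s$ or below. The sequence of agents chosen by the jumps is the *route*. Its law does not depend on the schedule. We generate the route first and make all other choices with independent uniform variables.

**Lemma 1.** There is a positive integer $\Gamma=\Gamma(\delta,\eta,H)$ such that every admissible schedule has the following properties.

(i) For a solution started at $s$ and $s\le u'\le u$, we have $\hat x_i(u)\ge e^{-\Gamma(1+u-u')}\hat x_i(u')$. The same holds for $1-\hat x_i$.

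(ii) Let $S_j$ be the time of the sample reached by the $j$th jump, with $S_0$ the starting time. For $j\ge0$ and $N\ge1$, conditionally on the route,
$$\mathbb P\{N/\Gamma\le S_j-S_{j+N}\le\Gamma N\}\ge1-2e^{-N/8}.$$

*Proof.* Take $\Gamma\ge\max\{\ln(1/\delta)/h,\ 4/h,\ 6H/\delta\}$.

(i) Agent $i$ updates at most $1+(u-u')/h$ times in $(u',u]$. By (3), each new value is at least $\delta$ times the previous one. Also, $1-y$ is a solution.

(ii) Each jump lowers the time by at least $hU$, where the variables $U$ are independent and uniform on $[0,1]$. By Hoeffding's inequality, $N$ of them sum to less than $N/4$ with probability at most $e^{-N/8}$.

Each step is a jump with conditional probability at least $\delta$. By Chernoff's bound, $\lceil2N/\delta\rceil$ steps contain fewer than $N$ jumps with probability at most $e^{-N/4}$. These steps lower the time by at most $6HN/\delta$. ∎

**Lemma 2.** (i) Let $W>0$ and $0<\lambda<1$. Suppose that every solution started at any $s$ satisfies $y(a)-y(b)\le1-\lambda$ for all samples $a,b$ with times in $[s+W,s+W+2H]$. Then $T\le(W+2H)\lceil1/\lambda\rceil$.

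(ii) Fix a solution started at $s$, a number $\gamma>0$, and a coupling of the walks from $a$ and $b$. Suppose that, with probability at least $\alpha$, the walk from $a$ visits a sample of time greater than $s$ with $1-y\ge\gamma$, or the walk from $b$ visits one with $y\ge\gamma$. Then $y(a)-y(b)\le1-\alpha\gamma$.

*Proof.* (i) A walk from a later sample must enter the stated window. Hence all values from time $s+W$ on lie in an interval of length $1-\lambda$. After time $s+W+2H$, equation (3) involves only these values. So we may rescale them affinely and repeat the argument. Finally, $(1-\lambda)^{\lceil1/\lambda\rceil}<1/2$.

(ii) The maximal inequality for nonnegative martingales gives $\alpha\le(1-y(a))/\gamma+y(b)/\gamma$. ∎

## III. Consensus Time with Rescaled Weights

### A. Centralized Approach

Throughout this subsection, $0<\eta\le1/2$, $p_{ii}\le1/2$, and all agents update at the times $k/2$. Every choice of factors in $[1,1+\eta]$ is then admissible for $\delta\le1/4$.

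**Theorem 1.** (i) The directed ring, with $p_{i,i+1}=1$ for $i\in\mathbb Z_n$, has $\tau_0\le n^2/2$. If $\eta n\ge120$, some choice of factors gives
$$T\ge\frac{e^{\eta n/24}}{9\eta^2}.$$

(ii) There are absolute constants $c,C>0$ with the following property. For every integer $m\ge20$ there is a strongly connected network with $l_{ii}=1$ and $m/2\le\tau_0\le Cm$ on which, for every $\eta\in(0,1/2]$, some choice of factors gives
$$T\ge c\,\tau_0\exp(c\,\eta^2\tau_0).$$

The agents of the *binary de Bruijn network* are the $n=2^m$ binary words of length $m$. The matrix $P$ deletes the first bit and appends a fair random bit. Thus $l_{ii}=1$, except at the two constant words, where $l_{ii}=1/2$.

**Theorem 2.** The binary de Bruijn network has $\tau_0\le\log_2n$. There is an absolute constant $c>0$ such that, for $\eta\in(0,1/2]$ and $n\ge n_0(\eta)$, some choice of factors gives
$$T\ge n^{c\eta^2/\log^*n}.$$

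The proofs have two steps. We first show that a phase which advances steadily along the edges can be used to delay consensus. We then construct such a phase on each network.

**Definition 2.** Let $\pi$ be a stationary distribution of $P$, and let $\phi$ map the agents to $\mathbb R/\Lambda\mathbb Z$. A pair $(i,j)$ is *good* if $\phi(j)-\phi(i)\in[1,1+\eta/3]$ modulo $\Lambda$, and *bad* otherwise. We call $\phi$ a *clock* of period $\Lambda$ and defect $\beta$ if $\sum_{(i,j)\text{ bad}}\pi_ip_{ij}\le\beta$.

**Lemma 3.** Suppose that a clock with $\eta\Lambda\ge120$ exists and that, with $1/0=\infty$,
$$N:=\left\lfloor\min\left\{\frac{e^{\eta\Lambda/24}}{4\eta^2},\ \frac1{40\Lambda\beta}\right\}\right\rfloor\ge1.$$
Then there are factors in $\{1,1+\eta\}$ and an initial state in $\{0,1\}^n$ for which two agents differ by at least $3/4$ at time $N/2$. In particular, $T\ge N/2$.

*Proof.* Put $\omega=1/2+\eta/3$ and $\psi(i,k)=\phi(i)+\omega k$. Define

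$$\epsilon_i^k=\begin{cases}1,&\psi(i,k+1)\in[0,\Lambda/4)\pmod{\Lambda/2},\\ 1+\eta,&\text{otherwise.}\end{cases}\tag{4}$$

Let $x_i(0)=1$ if $\phi(i)\in(-\Lambda/4,\Lambda/4)$ modulo $\Lambda$, and $x_i(0)=0$ otherwise. With common update times, the walk moves from $(i,k+1)$ to level $k$. It takes a $P$-step with probability $\epsilon_i^k/2$ and otherwise stays at agent $i$.

*Starting points.* Call an agent *safe* if the $P$-chain started there uses a bad pair in its first $N$ steps with probability at most $1/16$. By Markov's inequality, the unsafe agents have $\pi$-measure at most $16N\beta$. So a stationary path of $\lceil\Lambda\rceil$ steps contains an unsafe agent or a bad pair with probability at most $2\Lambda(16N+1)\beta<1$.

Some such path therefore contains neither. Along it, $\phi$ goes around the circle in steps of at most $7/6$. Hence, for each $\psi_0\in\{0,\Lambda/2\}$, some safe agent $i$ has $\psi(i,N)=\psi_0+Y_0$ with $|Y_0|\le1$.

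*Confinement.* Start the walk at this $(i,N)$. Define real variables $Y_{r+1}=Y_r+\xi_r$. If the walk stays, let $\xi_r=-\omega$. If it takes a good step with phase increment $g\in[1,1+\eta/3]$, let $\xi_r=g-\omega$. For a bad step use $g=1$. Stop after the first bad step, or when $|Y_r|\ge\Lambda/4$. Until then, the current sample has $\psi=\psi_0+Y_r$.

Put $\theta=\eta/6$. We have $|\xi_r|\le1$. By (4), the conditional mean of $\xi_r$ lies in $[-2\theta,-\theta]$ when $Y_r\ge0$, and in $[\theta,3\theta]$ when $Y_r<0$. When $Y_r\ge0$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives the conditional bounds
$$\mathbb E\,e^{\theta\xi_r}\le1,\qquad \mathbb E\,e^{-\theta\xi_r}\le1+4\theta^2.$$
When $Y_r<0$, the two bounds are exchanged. In both cases $e^{\theta Y_r}+e^{-\theta Y_r}$ grows in expectation by at most $4\theta^2$ per step. Thus the stopped process reaches $|Y_r|\ge\Lambda/4$ within $N$ steps with probability at most
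$$(3+4\theta^2N)\,e^{-\eta\Lambda/24}\le3e^{-5}+\tfrac1{36}<\tfrac1{16}.$$

With probability at least $7/8$, the walk therefore reaches level $0$ at an agent whose phase is at distance less than $\Lambda/4$ from $\psi_0$. This gives $y(i,N)\ge7/8$ for $\psi_0=0$, and $y(i,N)\le1/8$ for $\psi_0=\Lambda/2$. ∎

To construct clocks, we stretch a path of $\ell$ steps so that it covers a whole number of periods. Put $g(\ell)=\Lambda\lceil\ell/\Lambda\rceil/\ell$. Then

$$\ell\,g(\ell)\in\Lambda\mathbb Z,\qquad 1\le g(\ell)\le1+\eta/3\quad\text{if }\ell\ge3\Lambda/\eta.\tag{5}$$

*Proof of Theorem 1.* (i) The difference of two independent $Q$-chains moves by $+1$ and by $-1$ with probability $1/4$ each. It hits zero in expected time at most $n^2/2$. So the rows of $Q^{n^2}$ are within distance $1/2$, and $\tau_0\le n^2/2$. The map $\phi(i)=i$ is a clock of period $n$ and defect $0$. Lemma 3 gives the lower bound.

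(ii) Take directed cycles of lengths $m+1,\dots,2m$ that share one vertex, the hub. At the hub, the $P$-chain chooses a cycle uniformly and then follows it back to the hub.

Two chains started just after the hub on the two longest cycles cannot meet within $m$ steps. Hence $\tau_0\ge m/2$.

For the upper bound on $\tau_0$, fix an integer $S\in[10m,14m]$. Eight independent cycle lengths sum to $S$ with probability at least $40^{-7}/m$. Indeed, each of the first seven is within $m/40$ of $S/8$ with probability at least $1/40$, and the required eighth length then lies in $(m,2m)$.

Any start is $d'<2m$ steps before the hub, and any non-hub target is $d<2m$ steps after it. Taking $S=14m-d-d'$ shows that $[P^{14m}]_{ij}\ge40^{-7}m^{-2}$ for every $i$ and every non-hub $j$. There are at least $m^2$ such $j$, so the rows of $P^{14m}$ are within distance $1-40^{-7}$. Now $Q^K$ is the average of $P^B$ over $B\sim\mathrm{Bin}(K,1/2)$. Submultiplicativity of the largest row distance gives $\tau_0\le Cm$.

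Let $\Lambda=\eta m/3$. Give phase $d\,g(\ell)$ to the agent $d$ steps after the hub on the cycle of length $\ell$. By (5), this is a clock of defect $0$. If $\eta^2m\ge360$, Lemma 3 yields
$$T\ge\frac{e^{\eta^2m/72}}{9\eta^2}\ge\frac m{1296}\,e^{\eta^2m/144},$$
and the claim follows from $\tau_0\le Cm$. If $\eta^2m<360$, take all factors equal to $1$ and decrease $c$. ∎

*Proof of Theorem 2.* All rows of $P^m$ are uniform, and $\mathbb P\{\mathrm{Bin}(2m,1/2)<m\}\le1/2$. So the rows of $Q^{2m}$ are within distance $1/2$, and $\tau_0\le m$.

Put $r=\lfloor m/2\rfloor$. Call a sequence $w=(w_j)_{j\in\mathbb Z}$ of $r$-bit labels *$m$-separated* if $w_j\ne w_{j'}$ whenever $0<|j-j'|\le m$. With $C_0$ from Lemma 4 in the Appendix, let $R$ be the largest power of two such that $(C_0\log^*r+2)R\le m/5$. Then $R$ has order $m/\log^*m$. Set $\Lambda=\eta R/3$.

Lemma 4 assigns to each $m$-separated $w$ a set of markers with gaps in $[R,2R]$. Let $j_-\le0<j_+$ be consecutive markers, and put
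$$\Phi(w)=-j_-\,g(j_+-j_-)\pmod\Lambda.$$
This depends only on the labels $w_j$ with $|j|\le m/5$. By (5), shifting $w$ one place to the left increases $\Phi$, modulo $\Lambda$, by a number in $[1,1+\eta/3]$. This remains true when $j_+=1$.

An agent $v$ has more than $m/2$ consecutive subwords of length $r$. Index them in order, giving index $0$ to the one that starts at position $\lceil m/4\rceil$. For large $m$, all indices $|j|\le m/5$ occur. If these subwords are distinct, extend them greedily to an $m$-separated sequence $w$, which is possible because $2^r>2m$. Set $\phi(v)=\Phi(w)$, which does not depend on the extension. For all other agents set $\phi(v)=0$.

A stationary $P$-step corresponds to a uniform word of length $m+1$. If its subwords of length $r$ are distinct, one extension serves both endpoints, so the step is good. Two given subwords coincide with probability $2^{-r}$, even when they overlap. Hence $\phi$ is a clock of defect $m^22^{-r}$.

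For $m$ large in terms of $\eta$, Lemma 3 gives
$$T\ge\frac12\left\lfloor\min\left\{\frac{e^{\eta^2R/72}}{4\eta^2},\ \frac{2^r}{40m^3}\right\}\right\rfloor\ge\exp\!\left(\frac{c'\eta^2m}{\log^*m}\right)$$
with an absolute constant $c'>0$. Since $m=\log_2n$ and $\log^*m=\log^*n-1$, the theorem follows. ∎

### B. Distributed Approach

We now allow arbitrary admissible schedules. The first result shows that the exponent in Theorem 1(ii) has the largest possible order.

**Theorem 3.** For every network and every admissible schedule, with $\bar\tau=\tau+5H$,
$$T\le17\,\bar\tau\exp\!\left(8\eta^2\bar\tau/\delta\right).$$

*Proof.* We use a standard change of measure. Assume $\tau<\infty$ and put $W=\tau+H$. Let $a,b$ have times in $[s+W,s+W+2H]$. Stop each walk at its first sample of time at most $s$. Let $\mu_a,\mu_b$ be the laws of the final sample without scaling, and $\nu_a,\nu_b$ the laws with scaling.

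At $(i,k+1)$, the unscaled and scaled walks differ only in their jump probabilities, $q^0=l_{ii}\Delta t_i^k$ and $q=\epsilon_i^kq^0$. The relative entropy of the unscaled step with respect to the scaled step is at most
$$\frac{(q-q^0)^2}{q(1-q)}\le\frac{\eta^2\Delta t_i^k}{\delta}.$$
The step lowers the time by at least $\Delta t_i^k/2$ in expectation. The total decrease is at most $W+4H=\bar\tau$. By the chain rule, the relative entropy of $\mu_a$ with respect to $\nu_a$ is at most $D:=2\eta^2\bar\tau/\delta$. So every set $A$ of samples satisfies $\mu_a(A)\ln(1/\nu_a(A))\le D+\ln2$. In particular,

$$\mu_a(A)\ge1/4\quad\Longrightarrow\quad\nu_a(A)\ge e^{-4D}/16.\tag{6}$$

The same holds for $b$.

Choose $A$ so that the distance between $\nu_a$ and $\nu_b$ equals $1-\nu_a(A)-\nu_b(A^c)$. Since $W>\tau$, Definition 1 applied to the indicator data of $A$ gives $\mu_a(A)+\mu_b(A^c)\ge1/2$. One of these two terms is at least $1/4$. By (6), every scaled solution started at $s$ satisfies $y(a)-y(b)\le1-e^{-4D}/16$. Lemma 2(i) completes the proof. ∎

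On the de Bruijn network with the update times $k/2$, Theorem 3 gives only a power of $n$. The next theorem shows that the iterated logarithm in Theorem 2 is necessary.

**Theorem 4.** For $\eta>0$ and $\delta\in(0,1/2)$ there are $C$ and $n_0$ such that every admissible schedule on the binary de Bruijn network with $n\ge n_0$ agents satisfies
$$T\le n^{C/\log^*n}.$$

*Proof.* Here $H=2$. Take $m$ large and put
$$\kappa=\lfloor\tfrac12\log^*m\rfloor,\qquad R=\lceil m/\kappa\rceil,\qquad J=3\Gamma^2\kappa,\qquad W=\Gamma\kappa R+1.$$
Fix a solution started at $s$, and samples $a,b$ with times in $[s+W,s+W+4]$. Put $u=s+1$. Give agent $v$ colour $1$ if $\hat x_v(u)\ge1/2$, and colour $0$ otherwise.

Generate both routes by appending the same fair bits to the two starting words and deleting consecutive repetitions of a word. Such repetitions occur only at constant words. Since $\kappa R\ge m$, both chains are at the same word $v_j$ after $(\kappa+j)R$ bits, for every $j\ge0$. Split the bits into blocks $U_1,U_2,\dots$ of length $R$. The colour of $v_j$ is then a fixed function of $U_{j+1},\dots,U_{j+\kappa}$.

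By Lemma 5 in the Appendix, the words $v_0,\dots,v_J$ have one colour with probability at least $2^{-M}$, where
$$\log^*(2^M)\le\kappa+\log^*(2J)+O(1)<\log^*m.$$
This probability is therefore at least $1/m$. A constant word occurs on the way from $v_0$ to $v_J$ with probability at most $(JR+1)2^{1-m}$. So with probability at least $1/(2m)$, the words $v_j$ have one colour and both routes make exactly $R$ jumps from each $v_j$ to the next.

Condition on such bits. For either walk, let $\sigma_j$ be the time of the sample at which it enters $v_j$ at this stage of its route. It reaches $v_0$ in at most $\kappa R$ jumps. By Lemma 1(ii), with probability at least $1-4(J+1)e^{-R/8}\ge1/2$, both walks satisfy
$$\sigma_0\ge u,\qquad R/\Gamma\le\sigma_j-\sigma_{j+1}\le\Gamma R\quad(0\le j<J).$$
Then $\sigma_J\le u+4-2\Gamma\kappa R<u$. Hence each walk has an index $j$ with $u\le\sigma_j<u+\Gamma R$.

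Put $\gamma=\frac12e^{-\Gamma(1+\Gamma R)}$. If the common colour is $1$, Lemma 1(i) shows that the walk from $b$ sees $y\ge\gamma$ at that sample. If the colour is $0$, the walk from $a$ sees $1-y\ge\gamma$. Lemma 2, with $\alpha=1/(4m)$, gives
$$T\le(W+4)\left\lceil8m\,e^{\Gamma(1+\Gamma R)}\right\rceil=\exp\big(O(m/\log^*m)\big).\qquad∎$$

Theorems 2 and 4 together give the following.

**Corollary 1.** Fix $\eta\in(0,1/2]$ and $\delta\in(0,1/4]$. On the binary de Bruijn network, the supremum of $T$ over all admissible schedules is $n^{\Theta(1/\log^*n)}$.

The last theorem concerns reversible networks, meaning that $\pi_ip_{ij}=\pi_jp_{ji}$. These are the undirected weighted graphs in which every agent normalizes its weights to sum to one.

**Theorem 5.** Let $P$ be irreducible and reversible, with $p_{ii}=0$. Every admissible schedule satisfies $T\le C(\tau_0+1)$, where $C$ depends only on $\delta$ and $\eta$.

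*Proof.* We send the two walks along one path in opposite directions. Here $H=1$. Put
$$M=64(2\tau_0+1),\qquad N=4\Gamma^2M+1,\qquad W=\Gamma(M+N)+5.$$
Fix a solution started at $s$, and samples $a,b$ with times in $[s+W,s+W+2]$.

After an independent $\mathrm{Bin}(M,1/2)$ number of jumps, the position of a route is distributed as a row of $Q^M$. Such a row is within $2^{-64}$ of $\pi$. A stationary path $v_0,\dots,v_N$ has the same law as its reversal. We can therefore couple the routes so that, with probability at least $3/4$, they *match*: after at most $M$ jumps each, the route of $a$ follows $v_0,\dots,v_N$ and the route of $b$ follows $v_N,\dots,v_0$. Given the routes, run the walks independently.

Let $\sigma_j$ and $\sigma'_j$ be the times at which the walks from $a$ and $b$ enter position $j$ of this path. Given matching routes, Lemma 1(ii) shows that with probability at least $1-8e^{-M/8}\ge3/4$,

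$$\sigma_0,\ \sigma'_N\ge s+W-\Gamma M,\qquad s+5\le\sigma_{N-1},\ \sigma'_1\le s+W+2-4\Gamma M.\tag{7}$$

Call a visit of the walk from $b$ *critical* if it is at position $j+1$, with $0\le j<N$, and has time at most $\sigma_j$. Under (7), the entry into position $N$ is not critical, while the entry into position $1$ is.

Let $E$ be the event that the routes match, $\sigma_{N-1}\ge s+5$, the entry into position $N$ is not critical, and a critical visit occurs. Then $\mathbb P(E)\ge1/2$. The event $E$ is determined by the coupled routes, the walk from $a$, and the walk from $b$ up to its first critical visit. So with probability at least $\delta/2$, the event $E$ occurs and the step after that visit is a jump.

Suppose that this jump goes from position $j+1$ to a sample $z$ of $v_j$. The visit preceding the first critical one was noncritical and at position $j+1$ or $j+2$. Its time therefore exceeds $\max\{\sigma_{j+1},\sigma_{N-1}\}$. Each step lowers the time by less than $2$, so
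$$\max\{\sigma_{j+1},\sigma_{N-1}\}-4<t(z)<\sigma_j.$$
In particular, $t(z)>s$.

The walk from $a$ visits every sample of $v_j$ from time $\sigma_j$ down to one of time less than $\sigma_{j+1}+2$. Hence it visits a sample $z'$ of $v_j$ with $0\le t(z')-t(z)<6$. Either $y(z)\ge1/2$, or Lemma 1(i) gives $1-y(z')\ge e^{-7\Gamma}/2$. Lemma 2 now yields $T\le(W+2)\lceil4e^{7\Gamma}/\delta\rceil$. ∎

## IV. Numerical Example

The figures here are evaluations of the proved bounds, not simulation output. Take the directed ring with $n=10^4$, $\eta=0.1$ and update times $k/2$. Rule (4) becomes
$$\epsilon_i^k=\begin{cases}1,&\big(i+\tfrac8{15}(k+1)\big)\bmod5000<2500,\\ 1.1,&\text{otherwise.}\end{cases}$$
Each agent thus strengthens its coupling by ten percent during half of a fixed cycle, without observing any state. Without scaling, every initial disagreement is halved by time $5\times10^7$. With scaling, the initial state of Lemma 3 keeps at least three quarters of its disagreement at time $10^{19}$.

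**Remark 1.** On the ring, the slowdown also affects the asymptotic rate. For fixed rational $\eta$, rule (4) has a period of $k_0=O(n)$ steps. Let $F$ be the period map on vectors modulo constants, with the norm $\max_{i,j}|x_i-x_j|$, and let $\rho$ be its spectral radius. Then $\|F\|\le1$, and Lemma 3 gives $\|F^t\|\ge3/4$ for $t=\lfloor N/k_0\rfloor$. For large $n$, Newton interpolation of $z^t$ at the eigenvalues of $F$ gives $\|F^t\|\le n(2t)^n\rho^{t-n}$. Hence $-\ln\rho\le e^{-\eta n/24+O(\log n)}$.

## V. Conclusion

The convergence theorem of [1] for rescaled weights cannot be strengthened to a time bound polynomial in the nominal time, however narrow the fixed scaling range is. For $\eta\le1/2$, in-degrees in $[1/2,1]$ and a fixed margin $\delta\le1/4$, the worst slowdown is $\exp(\Theta(\eta^2\tau))$ up to constant factors. For fixed $\eta$, the worst time on the binary de Bruijn network is $n^{\Theta(1/\log^*n)}$. Normalized undirected networks converge within a constant multiple of their mixing time.

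We have not determined the best constants in the exponents. In particular, we do not know whether the factor $\eta^2$ in Theorem 2 can be matched in Theorem 4.

## Appendix: Two Combinatorial Lemmas

Neither lemma is new. Proofs are given for the forms used above.

### A. Locally defined markers

We use the following result of Cole and Vishkin [12]. Suppose that adjacent vertices of an oriented path carry different $r$-bit labels, with $r\ge2$. Then a maximal independent set can be selected by one deterministic rule, applied at every vertex, that reads only the labels within $\varrho=O(\log^*r)$ hops.

**Lemma 4.** There is an absolute constant $C_0$ with the following property. Let $r\ge2$, and let $R\le m$ be a power of two. A translation-equivariant rule assigns to every $m$-separated sequence $w$ of $r$-bit labels a doubly infinite set of markers in $\mathbb Z$, with consecutive gaps in $[R,2R]$. Whether $j$ is a marker depends only on the labels within distance $C_0R\log^*r$ of $j$.

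*Proof.* Start with $\mathcal M_1=\mathbb Z$. Suppose that $\mathcal M_d$ has gaps in $[d,2d]$, where $d\le R/2$. Its consecutive elements carry different labels, because $2d\le m$. Apply the Cole–Vishkin rule to the path that they form. The selected elements are two or three hops apart, so their gaps lie in $[2d,6d]$.

Add the midpoint, rounded down, of every gap longer than $4d$. The resulting set $\mathcal M_{2d}$ has gaps in $[2d,4d]$. This stage increases the radius of dependence by at most $(2\varrho+6)d$. Summing over $d=1,2,4,\dots,R/2$ proves the claim for $\mathcal M_R$. ∎

### B. Constant runs of a sliding window

Put $\operatorname{tw}_0(x)=x$ and $\operatorname{tw}_{j+1}(x)=2^{\operatorname{tw}_j(x)}$. The following statement and argument are those of Alon and Feldheim [13], with cruder constants.

**Lemma 5.** Let $U_1,U_2,\dots$ be independent and identically distributed on a finite set. Let $f$ take values in $\{0,1\}$, and put $Z_j=f(U_{j+1},\dots,U_{j+\kappa})$. For $J\ge1$ and $M=\operatorname{tw}_{\kappa-1}(2J)+1$,
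$$\mathbb P\{Z_0=\dots=Z_J\}\ge2^{-M}.$$

*Proof.* Fix the values of $U_1,\dots,U_M$. Colour each increasing $\kappa$-tuple of indices by applying $f$ to the corresponding values. We claim that some increasing $(\kappa+J)$-tuple has all its $J+1$ consecutive windows of one colour.

Suppose not. Label each $\kappa$-tuple by its colour and by the largest number of windows in a one-coloured chain of shifts that ends at it. There are at most $2J$ labels. The labelling is *proper*: the tuples $(i_1,\dots,i_\kappa)$ and $(i_2,\dots,i_{\kappa+1})$ have different labels whenever $i_1<\dots<i_{\kappa+1}$.

Given a proper labelling $\chi$ of $d$-tuples with $d\ge2$, define
$$\chi'(i_1,\dots,i_{d-1})=\{\chi(i_1,\dots,i_{d-1},i):i>i_{d-1}\}.$$
This is again proper, since $\chi(i_1,\dots,i_d)$ belongs to $\chi'(i_1,\dots,i_{d-1})$ but not to $\chi'(i_2,\dots,i_d)$. After $\kappa-1$ such steps, the $M$ indices have distinct labels from a set of size $M-1$. This is a contradiction.

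There are at most $2^M$ increasing $(\kappa+J)$-tuples. Each has windows of one colour with probability $\mathbb P\{Z_0=\dots=Z_J\}$. A union bound finishes the proof. ∎
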